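# A Sharp Threshold for the Hardness of Rotations Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotations averaging under the geodesic $L_2$ cost is a basic step in global Structure from Motion. Local convexity analysis suggests that noise, connectivity and size together control its difficulty, but it gives neither a global solver nor a proof of hardness. We determine the exact tradeoff. Let the measurement graph have $m$ edges and normalized spectral gap at least $\lambda$, and let every measurement be wrong by an angle of at most $\varepsilon$. For each fixed $\lambda\in(0,1)$ there is a sharp computational threshold at
$$\varepsilon_c=\frac{\pi\,\operatorname{arccosh}\frac1{1-\lambda}}{\ln m}.$$
For large $m$, at noise $(1-\delta)\varepsilon_c$ the global minimizer is unique, and a minimum cycle basis followed by one convex program finds it in polynomial time. At noise $(1+\delta)\varepsilon_c$ the minimum is NP-hard to approximate within some constant factor, even on graphs of bounded degree and even if the true rotations are supplied.

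## 1 Introduction

In rotations averaging we are given a graph whose edges carry noisy relative rotations, and we seek the absolute rotations that fit them best. Global Structure from Motion pipelines use it to orient their cameras. The natural measure of fit, the sum of squared residual angles, is not convex, and its solvers can stop at wrong answers.

Wilson, Bindel and Snavely [1] asked when this problem is hard. They related local convexity of the cost to an eigenvalue of a normalized graph Laplacian, and argued that connectivity helps while noise and size hurt. Local convexity is only a proxy for difficulty, however. It does not say that a local minimum is global, and its failure does not rule out a better algorithm.

This paper answers their question in terms of computational complexity. We consider all problems with a given number of edges, spectral gap and bound on the measurement errors. We locate, with its leading constant, the noise level at which this class passes from polynomial time to NP-hard. For small gaps it is about $\pi\sqrt{2\lambda}/\ln m$.

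The threshold has a geometric explanation. Small errors can accumulate and drag a few cameras away from their true orientations, and the spectral gap limits how far. Below the threshold no camera can be dragged through $90^\circ$, and the problem reduces to a convex one. Above it, two parts of the graph can pull a camera through $90^\circ$ in opposite directions. That camera then has two competing orientations, and such cameras can encode a maximum cut problem.

## 2 Related Work

Govindu [2] introduced a quaternion method for averaging relative rotations. Hartley et al. [3] survey the later solvers, and discuss both local minima and the sign ambiguity of quaternions. The local convexity bounds of [1] were improved by a factor of the number of vertices by Wilson and Bindel [4], who also note that the geodesic cost lacks the global guarantees known for other costs.

Those guarantees concern extrinsic costs, which are quadratic in matrices or quaternions. Fredriksson and Olsson [5] fix quaternion signs and then certify optimality by Lagrangian duality; our solver follows this outline. Eriksson et al. [6] certify a stationary point of the chordal cost if its residuals are small, of order $\lambda$ on regular graphs. Rosen et al. [7] prove exactness of a semidefinite relaxation at sufficiently small noise. McRae and Boumal [8] give an explicit condition, which on regular graphs with $n$ vertices covers arbitrary errors of order $\lambda/\sqrt n$. In the other direction, quadratic optimization over planar rotations is NP-hard for unrestricted data [9]. We know of no earlier hardness result that meets a noise guarantee for rotations averaging.

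Several of our tools have precedents. Carlone and Censi [10] use minimum cycle bases to resolve angle wrapping in the plane. The linearization of our problem is an electrical flow, for which Kelner and Maymounkov [11] and Florescu et al. [12] prove logarithmic bounds by studying level sets. Inverse hyperbolic cosines occur in spectral bounds on the diameter [13]. Our folding step is related to Afsari's reflection argument for Riemannian means [14], and our uniqueness step to the theory of harmonic maps into small balls [15]. Exponential test functions and the ground state substitution are standard devices from elliptic equations.

## 3 Representing Rotations by Quaternions

**Unit Quaternions.** Identify the quaternions $\mathbb H$ with $\mathbb R^4$, so that $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Multiplying by a unit quaternion on either side is an isometry. Every unit quaternion has the form $\exp(t\mathbf a)=\cos t+\mathbf a\sin t$ with $\mathbf a$ a unit imaginary quaternion, and represents the rotation by $2t$ about $\mathbf a$. Each rotation has two such *lifts*, $q$ and $-q$. We will use the identity
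$$\langle \exp(t\mathbf a),\exp(t'\mathbf a')\rangle=\alpha\cos(t-t')+(1-\alpha)\cos(t+t'),\qquad 1-\alpha=\tfrac14|\mathbf a-\mathbf a'|^2\in[0,1].\tag{1}$$

**Distances.** Write $\angle(p,q)=\arccos\langle p,q\rangle$. The angular distance between rotations $R,R'$ with lifts $p,q$ is $d(R,R')=2\arccos|\langle p,q\rangle|$. Thus $d(R,R')^2=F(|\langle p,q\rangle|)$, where
$$F(z)=4\arccos^2z\quad(0\le z\le1),\qquad F(z)=\pi^2-4\pi z\quad(z\le0).$$
For $A\in[0,\pi/2]$ we have $-F'(\cos A)=8A/\sin A$, which increases with $A$. So $F$ is convex and continuously differentiable, and
$$8\le -F'\le4\pi.\tag{2}$$

## 4 Problems, Noise and Connectivity

**Problems and Cost.** A problem is a connected simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, together with measurements $\widetilde R_{ij}=\widetilde R_{ji}^\top\in\mathrm{SO}(3)$. The cost of a solution $(R_i)$ is
$$\phi^2=\sum_{ij\in E}d(\widetilde R_{ij},R_iR_j^\top)^2=\sum_{ij\in E}F(|\langle q_i,u_{ij}q_j\rangle|),$$
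where $q_i$ lifts $R_i$ and $u_{ij}=\bar u_{ji}$ lifts $\widetilde R_{ij}$. Multiplying all $R_i$ on the right by one rotation, a change of *gauge*, preserves the cost. For complexity statements, measurements are given by rational unit quaternions.

**Noise.** A problem is *$\varepsilon$-consistent* if some solution $(R_i^*)$, called a *witness*, satisfies $d(\widetilde R_{ij},R_i^*R_j^{*\top})\le\varepsilon$ on every edge. The witness plays the role of the ground truth. No randomness is assumed.

Call the lifts $u_{ij}$ *coherent* if the witness has lifts $q_i^*$ with $\angle(q_i^*,u_{ij}q_j^*)\le\varepsilon/2$ on every edge. Coherent lifts always exist. Replacing $q_i$ by $\bar q_i^*q_i$ and $u_{ij}$ by $\bar q_i^*u_{ij}q_j^*$ preserves each $\langle q_i,u_{ij}q_j\rangle$ and gives the *normal form*
$$R_i^*=I,\qquad |u_{ij}-1|\le\angle(u_{ij},1)\le\varepsilon/2 .$$

**Connectivity.** Let $d_i$ be the degrees, and put
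$$\operatorname{vol}S=\sum_{i\in S}d_i,\qquad \mathbb P(S)=\frac{\operatorname{vol}S}{2m},\qquad \mathbb Ef=\frac1{2m}\sum_id_if_i .$$
We write $\partial S$ for the set of edges $ij$ with $i\in S$ and $j\notin S$. The *gap* of $G$ is the second-smallest eigenvalue of its normalized Laplacian. It is at least $\lambda$ exactly when
$$\sum_{ij\in E}|f_i-f_j|^2\ge\lambda\sum_id_i|f_i-\mathbb Ef|^2\tag{3}$$
for all scalar or vector valued $f$.

Apply (3) to rotation matrices $R_i$, and let $R_o$ be the one nearest their mean. Angular and Frobenius distances are equivalent, so with an absolute constant $C$,
$$\sum_id_i\,d(R_i,R_o)^2\le\frac C\lambda\sum_{ij\in E}d(R_i,R_j)^2.\tag{4}$$

For $0<\lambda<1$ define
$$s=\operatorname{arccosh}\frac1{1-\lambda},\qquad \varepsilon_c=\frac{\pi s}{\ln m}.$$
Note that $\sqrt{2\lambda}\le s\le\sqrt{2\lambda/(1-\lambda)}$.

## 5 Threshold Theorems for Rotations Averaging

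We first bound how far a global minimizer can stray from the witness. This bound holds at every noise level.

**Theorem 1.** *For each $\gamma\in(0,\frac12)$ there is a constant $C_\gamma$ with the following property. Let $G$ have gap at least $\lambda\in(0,1-\gamma]$, and let the problem be $\varepsilon$-consistent. Then every global minimizer has a gauge in which*
$$\mathbb P\{i: d(R_i,R_i^*)\ge\rho\}\le C_\gamma\exp\Big(-\frac{2(1-\gamma)s\rho}{\varepsilon}\Big)\qquad\text{for all }0<\rho\le(1-\gamma)\frac\pi2 .$$

The proof is in Appendix A. A nonempty set has $\mathbb P(S)\ge1/2m$. So for noise slightly below $\varepsilon_c$, no camera is wrong by $90^\circ$. We exploit this with the following solver.

**The Solver.**

1. Compute a minimum cycle basis of $G$ over $\mathbb F_2$ [16]. Choose the signs of the $u_{ij}$ so that their product around each basis cycle has nonnegative real part. This amounts to solving independent linear equations over $\mathbb F_2$.
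2. Let $z_{ij}$ be the linear function on real symmetric $4n\times4n$ matrices with $z_{ij}(xx^\top)=\langle x_i,u_{ij}x_j\rangle$ for $x\in\mathbb H^n$. Writing $X_{ii}$ for the diagonal $4\times4$ blocks, solve the convex program
$$\min\ \Psi(X)=\sum_{ij\in E}F(z_{ij}(X))\quad\text{subject to}\quad X\succeq0,\ \operatorname{tr}X_{ii}=1.\tag{5}$$
3. Take a leading eigenvector $x$ of $X$, and output the rotations represented by $x_i/|x_i|$.

The solver is not told $\varepsilon$, $\lambda$ or the witness. Our main result is the following pair of theorems, proved in Appendices B and C.

**Theorem 2.** *For each $\delta\in(0,\frac12]$ there is a constant $K_\delta$ with the following property. Let $G$ have gap at least $\lambda\in(0,1-\delta]$, and let the problem be $\varepsilon$-consistent with*
$$\varepsilon\le(1-\delta)\frac{\pi s}{\ln m+K_\delta}.\tag{6}$$
*Then $\phi^2$ has a unique global minimizer up to gauge, and the solver returns it. Accuracy $\zeta$ at every vertex takes time polynomial in the input size and $\log(1/\zeta)$.*

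**Theorem 3.** *For each $\lambda\in(0,1)$ and $\delta>0$ there are constants $\eta>0$ and $\Delta$ such that approximating $\min\phi^2$ within a factor $1+\eta$ is NP-hard for $(1+\delta)\varepsilon_c$-consistent problems on graphs with gap at least $\lambda$ and degrees at most $\Delta$. This holds even when the witness is given and all measurements are rotations about one axis.*

## 6 Consequences and Applications

**Local Convexity and Hardness.** Wilson et al. [1, Eq. (29)] bound the Hessian of $\phi^2$ below by $(\mathbf L(\mu)-\mathbf D(\theta))\otimes I_3$. Here $\mathbf D(\theta)$ is the degree matrix weighted by the residual angles $\theta_{ij}$, and $\mathbf L(\mu)$ is the Laplacian with weights $\mu_{ij}=\theta_{ij}\cot(\theta_{ij}/2)$. If all $\theta_{ij}\le\lambda<1$, then $\mu_{ij}>1$. By (3), the Hessian is then positive definite on the subspace $\sum_id_ix_i=0$, which is transverse to the gauge.

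On the large instances of Theorem 3, this holds at every solution within $\lambda/4$ of the witness at each vertex. So a problem can be locally convex on a fixed neighborhood of a known ground truth and still be NP-hard. These instances use a single axis. Their difficulty comes from the fact that angles wrap around, which the Hessian near the witness does not see.

**Poorly Connected Graphs.** Theorem 2 allows $\lambda$ to shrink with $m$. Its order $\sqrt\lambda/\ln m$ remains optimal when the gap is polynomially small.

**Theorem 4.** *For each $a\in(0,2)$, minimizing $\phi^2$ is NP-hard on a family of problems with gap at least $\lambda=\Theta(m^{-a})$ and noise $O(\sqrt\lambda/\ln m)$.*

*Proof.* Take an instance from Appendix C with gap at least $\frac12$ and $m_0$ edges. Replace each edge by a path of $\ell=\lceil m_0^{a/(2-a)}\rceil$ edges, dividing its measured angle equally among them. The noise and the minimum cost are both divided by $\ell$. Also $m=m_0\ell$, so $\ell=\Theta(m^{a/2})$.

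It remains to bound the gap. Let $f$ be a function on the new graph, with energy $\mathcal E_{ij}=\sum(f_x-f_y)^2$ along the path from $i$ to $j$ and total energy $\mathcal E$. Subtract the degree-weighted mean of $f$ over the old vertices. Every $x$ on that path has $f_x^2\le f_i^2+f_j^2+2\ell\mathcal E_{ij}$, and $(f_i-f_j)^2\le\ell\mathcal E_{ij}$. By (3) for the old graph,
$$\sum_xd_xf_x^2\le2\ell\sum_{i\text{ old}}d_if_i^2+4\ell^2\mathcal E\le8\ell^2\mathcal E .$$
So the gap is at least $\lambda=1/(8\ell^2)$, and the noise is $O(1/(\ell\ln m))$. □

**Choosing Subproblems.** It was proposed in [1] to solve small, well-connected subproblems first. Condition (6) gives a size budget for them. A subproblem with gap $\lambda\le1-\delta$ and noise $\varepsilon$ can be solved globally if it has at most $e^{-K_\delta}e^{(1-\delta)\pi s/\varepsilon}$ edges. By Theorem 3, the exponent $\pi s/\varepsilon$ cannot be improved unless P = NP.

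## 7 Summary and Conclusions

**Future Work.** The threshold is a worst case over graphs with given $m$ and $\lambda$, and a particular graph may tolerate more noise. We have not optimized $K_\delta$, so (6) is not yet a useful numerical test for real datasets. Our running time bound uses the ellipsoid method, and it would be valuable to prove the same guarantee for a fast local solver. The sharp threshold for the chordal cost in this noise model is also left open.

**Conclusion.** Noise, connectivity and size determine the worst-case difficulty of rotations averaging through the single number $\varepsilon\ln m/s$. For large problems with a fixed gap, the global minimizer is unique and efficiently computable when this number stays below $\pi$. When it is allowed to exceed $\pi$ by any fixed amount, the problem is NP-hard.

## Appendix A: Proof of Theorem 1

Put $\beta=(1-\gamma)s$. In this appendix $c$ and $C$ denote positive constants that depend only on $\gamma$. In particular $s\le C\sqrt\lambda$. We begin with a scalar estimate.

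**Lemma 1.** *Let $y:V\to[0,\infty)$ satisfy $\mathbb P\{y>0\}\le\gamma^2/8$. Suppose that each set $S=\{y>\tau\}$ with $\tau>0$ satisfies*
$$\sum_{ij\in\partial S}(y_i-y_j-1)\le\frac{\gamma\lambda}{2s}\operatorname{vol}S.\tag{7}$$
*Then $\mathbb Ee^{2\beta y}\le8/\gamma^2$.*

*Proof.* Let $f=e^{\beta y}$ and $h_{ij}=|y_i-y_j|$. Integrating (7) against $2\beta e^{2\beta\tau}d\tau$ gives
$$\sum_{ij\in E}(h_{ij}-1)|f_i^2-f_j^2|\le\frac{\gamma\lambda}{2s}\sum_id_if_i^2 .$$
By convexity, $\cosh\beta h-\cosh\beta\le\beta(h-1)\sinh\beta h$. Multiplying by $2f_if_j$ gives
$$f_i^2+f_j^2-2f_if_j\cosh\beta\le\beta(h_{ij}-1)|f_i^2-f_j^2| .$$
Sum this over the edges and divide by $2m$. By (3), $\frac1{2m}\sum_E2f_if_j\le(1-\lambda)\mathbb Ef^2+\lambda(\mathbb Ef)^2$. Therefore
$$\big(1-(1-\lambda)\cosh\beta\big)\mathbb Ef^2-\lambda\cosh\beta\,(\mathbb Ef)^2\le\tfrac12\gamma\lambda\,\mathbb Ef^2 .$$
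Convexity also gives $\cosh\beta\le(1-\gamma)\cosh s+\gamma$, so the first coefficient is at least $\gamma\lambda$. Since $\cosh\beta\le1/\gamma$, we get $(\mathbb Ef^2)^{1/2}\le(\sqrt2/\gamma)\,\mathbb Ef$. Finally, Cauchy–Schwarz gives $\mathbb Ef\le1+(\gamma/\sqrt8)(\mathbb Ef^2)^{1/2}$. The last two inequalities prove the lemma. □

We will verify (7) for the errors of a global minimizer.

**Setup.** Work in normal form, and let $(R_i)$ be a global minimizer. Its cost is at most $m\varepsilon^2$, so $\sum_Ed(R_i,R_j)^2\le4m\varepsilon^2$. Choose the gauge with $R_o=I$ in (4). Take lifts $q_i=\exp(t_i\mathbf a_i)$ with $t_i=\frac12d(R_i,I)\in[0,\pi/2]$. Then
$$\mathbb Et^2\le C\varepsilon^2/\lambda.\tag{8}$$
On each edge choose $\sigma_{ij}=\pm1$ so that $z_{ij}=\sigma_{ij}\langle q_i\bar q_j,u_{ij}\rangle\ge0$. Put $A_{ij}=\arccos z_{ij}$ and $w_{ij}=-F'(z_{ij})$.

Let $t_*=(1-\gamma)\pi/4$, $\mu=\gamma\pi/16$ and $\tau_0=B\varepsilon/\sqrt\lambda$. Here $B$ is a large constant depending only on $\gamma$, and the constants in (8)–(12) do not depend on it. If $\tau_0\ge t_*$, then $s\rho/\varepsilon\le CB$ and the theorem is trivial. So assume $\tau_0<t_*$, which gives $\varepsilon<1/B<\mu$.

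Fix $\tau\in[\tau_0,t_*]$. Let $S=\{i:t_i>\tau\}$, and let $E_S$ be the set of edges that meet $S$.

**Folding.** Put $k=\tau/(\pi/2-\tau)\le1-\gamma$. Let $g$ be the odd, $\pi$-periodic function with $g(t)=t$ on $[0,\tau]$ and $g(t)=k(\pi/2-t)$ on $[\tau,\pi/2]$. For $q=\exp(t\mathbf a)$ set
$$q^\flat=\exp(g(t)\mathbf a),\qquad D(q)=\overline{q^\flat}\,q=\exp((t-g(t))\mathbf a).$$
These maps are well defined, with $(-q)^\flat=q^\flat$ and $D(-q)=-D(q)$. We claim that for all unit $p,q$,
$$\langle p^\flat,q^\flat\rangle-\langle p,q\rangle\ge\frac\gamma{16}|D(p)-D(q)|^2.\tag{9}$$

By (1) and the oddness of $g$, it suffices to treat $p=\exp(t\mathbf a)$ and $q=\exp(t'\mathbf a)$ with a common axis. We may assume $A=t-t'\in[0,\pi]$. Then $\Gamma=g(t)-g(t')$ satisfies $-kA\le\Gamma\le A$ and $|\Gamma|\le\pi/2$, so both angles $(A\pm\Gamma)/2$ lie in $[0,3\pi/4]$. The left side of (9) is $2\sin\frac{A+\Gamma}2\sin\frac{A-\Gamma}2$, and $|D(p)-D(q)|^2=4\sin^2\frac{A-\Gamma}2$. Now (9) follows from
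$$\sin\frac{A+\Gamma}2\ge\frac{A+\Gamma}8\ge\frac{\gamma A}8\ge\frac\gamma8\sin\frac{A-\Gamma}2 .$$

Put $\omega_{ij}=|D(q_i)-\sigma_{ij}D(q_j)|$ and $\Lambda=q_i^\flat\overline{q_j^\flat}-\sigma_{ij}q_i\bar q_j$. Multiplying $\Lambda$ by $\overline{q_i^\flat}$ on the left and $q_j$ on the right shows that $|\Lambda|=\omega_{ij}$. Applying (9) to $q_i$ and $\sigma_{ij}q_j$ gives $\operatorname{Re}\Lambda\ge\gamma\omega_{ij}^2/16$. Hence
$$|\langle q_i^\flat,u_{ij}q_j^\flat\rangle|-z_{ij}\ge\langle\Lambda,u_{ij}\rangle\ge\frac\gamma{16}\omega_{ij}^2-\frac\varepsilon2\omega_{ij}\ge c\,\omega_{ij}^2-C\varepsilon^2 .$$
By (2), replacing every $q_i$ by $q_i^\flat$ raises the cost of an edge in $E_S$ by at most $C\varepsilon^2-c\,\omega_{ij}^2$. Other edges are unchanged. The total cost cannot decrease, so
$$\sum_{ij\in E_S}\omega_{ij}^2\le C\varepsilon^2\operatorname{vol}S.\tag{10}$$

**First Variation.** Let $\chi(t)=\min(1,2-4t/\pi)$ on $[0,\pi/2]$, extended to $[0,\pi]$ by $\chi(\pi-t)=-\chi(t)$. Put $x_i=\chi(t_i)\mathbf a_i$ for $i\in S$ and $x_i=0$ otherwise. Move $q_i$ along $q_i\exp(-hx_i)$, keeping the signs $\sigma_{ij}$ fixed.

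The function $\sum F(z_{ij}(h))$ bounds the cost from above and equals it at $h=0$. So its derivative vanishes there:
$$\sum_{ij\in E_S}w_{ij}\dot z_{ij}=0,\qquad \dot z_{ij}=-\sigma_{ij}\langle q_i(x_i-x_j)\bar q_j,u_{ij}\rangle.\tag{11}$$

Call an edge of $E_S$ *shallow* if $t_i,t_j\le t_*+2\mu=\pi/4-2\mu$, and *deep* otherwise. On a shallow edge $\angle(q_i,u_{ij}q_j)<\pi/2$, so $\sigma_{ij}=1$. Also $\chi=1$ at both ends. There are three cases.

*(a) Shallow edges in $\partial S$.* Here only $q_i$ moves, with velocity $-\nabla t$, where $t(\cdot)=\angle(\cdot,1)$. Let $v$ be the unit tangent at $q_i$ pointing towards $u_{ij}q_j$. Then $w_{ij}\dot z_{ij}=-8A_{ij}\langle\nabla t,v\rangle$. The function $t$ is geodesically convex on the hemisphere $t<\pi/2$, so
$$w_{ij}\dot z_{ij}\ge8\big(t_i-t(u_{ij}q_j)\big)\ge8(t_i-t_j-\varepsilon/2).$$

*(b) Shallow edges inside $S$.* By (1), the derivative of $\langle q_i,q_j\rangle$ is $\frac12|\mathbf a_i-\mathbf a_j|^2\sin(t_i+t_j)$. Since $\sin(t_i+t_j)\ge\tau$,
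$$\dot z_{ij}\ge\frac\tau2|\mathbf a_i-\mathbf a_j|^2-\frac\varepsilon2|\mathbf a_i-\mathbf a_j|\ge-\frac{\varepsilon^2}{8\tau}.$$

*(c) Deep edges.* We show that $|x_i-x_j|\le C\omega_{ij}$ and $A_{ij}\le C\omega_{ij}+\varepsilon/2$, and that $\omega_{ij}\ge\mu/2$ if the edge lies in $\partial S$. All three statements are immediate when $\omega_{ij}\ge\mu/2$. So suppose that $\omega_{ij}<\mu/2$ and $t_i>t_*+2\mu$.

We have $D(q_i)=\exp(h_i\mathbf a_i)$ with $h_i=(1+k)(t_i-\tau)\in(2\mu,\pi/2]$. The short arc from $D(q_i)$ to $\sigma_{ij}D(q_j)$ has length less than $\mu$, so it lies in the band $\{\exp(h\mathbf a):\mu\le h\le\pi-\mu\}$. In particular $D(q_j)\ne1$, so $j\in S$.

On this band put $t=\tau+h/(1+k)$. The maps $\exp(h\mathbf a)\mapsto\exp(t\mathbf a)$ and $\exp(h\mathbf a)\mapsto\chi(t)\mathbf a$ are $C$-Lipschitz there. The first sends the ends of the arc to $q_i$ and $\sigma_{ij}q_j$, and the second sends them to $x_i$ and $x_j$. This proves the three statements.

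Now $x_i-x_j$ is imaginary, and the imaginary part of $\bar q_iu_{ij}q_j$ has norm $\sin A_{ij}$. So every deep edge satisfies
$$|w_{ij}\dot z_{ij}|\le8A_{ij}|x_i-x_j|\le C(\omega_{ij}^2+\varepsilon^2).$$
A deep edge in $\partial S$ also satisfies $t_i-t_j\le\pi/2\le C\omega_{ij}^2$.

Inserting the three cases into (11) and using (10), we obtain
$$\sum_{ij\in\partial S}(t_i-t_j-\varepsilon/2)\le\frac{C\varepsilon^2}\tau\operatorname{vol}S.\tag{12}$$

**Conclusion.** Let $y=\frac2\varepsilon(\min(t,t_*)-\tau_0)_+$. Each nonempty set $\{y>\tau'\}$ with $\tau'>0$ is one of the sets $S$ above, and $y_i-y_j\le\frac2\varepsilon(t_i-t_j)$ on its boundary. By (12), the left side of (7) is at most $(C\sqrt\lambda/B)\operatorname{vol}S$. By (8), $\mathbb P\{y>0\}\le C/B^2$. So Lemma 1 applies once $B$ is large.

If $2t_i\ge\rho$ and $\rho\le2t_*$, then $y_i\ge\rho/\varepsilon-2B/\sqrt\lambda$. Markov's inequality and $\beta\le C\sqrt\lambda$ finish the proof. □

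## Appendix B: Proof of Theorem 2

One lemma will justify the choice of signs, and a second the convex program.

**Lemma 2.** *Let $\gamma\in(0,\frac12)$, let $G$ have gap at least $\lambda\in(0,1-\gamma]$, and put $\beta=(1-\gamma)s$. The cycles of length at most $(\ln m+C)/\beta$ span the cycle space of $G$ over $\mathbb F_2$, where $C$ depends only on $\gamma$.*

*Proof.* Fix a vertex $v$, and let $f$ be the graph distance from $v$. By (3), $f$ has variance at most $1/(2\lambda)$. Both functions
$$y=\big(\pm(f-\mathbb Ef)-2/(\gamma\sqrt\lambda)\big)_+$$
satisfy the hypotheses of Lemma 1, by Chebyshev's inequality and because they change by at most $1$ along an edge. Thus $\mathbb Ee^{\pm2\beta(f-\mathbb Ef)}\le C$.

With the minus sign, the term at $v$ gives $e^{2\beta\mathbb Ef}\le2mC$. The plus sign then gives $\mathbb Ee^{2\beta f}\le2mC^2$. So there is an integer $r\le(\ln m+C')/(2\beta)$ such that every ball of radius $r$ has $\mathbb P$-measure at least $19/20$.

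Put $\ell=\lceil\lambda^{-1/2}\rceil\le C/\beta$. Let $\xi:E\to\{\pm1\}$ have product $1$ around every cycle of length at most $2(r+\ell)+1$, and hence around every closed walk of at most that length. By duality over $\mathbb F_2$, it suffices to find vertex signs $g_v$ with $\xi_{vw}=g_vg_w$.

Let $\psi$ equal $1$ on $[0,r]$, vanish on $[r+\ell,\infty)$, and be linear in between. Define $f_v(z)$ as $\psi(\operatorname{dist}(v,z))$ times the product of $\xi$ along a shortest path from $v$ to $z$. For each edge $zz'$, our assumption on $\xi$ gives $|f_v(z)-\xi_{zz'}f_v(z')|\le1/\ell$. This difference vanishes if both ends are within distance $r$ of $v$.

Fix a vertex $o$, and put $H_v=f_vf_o$. Outside a set of volume at most $m/5$, all vertices are within distance $r$ of both $v$ and $o$, and there $|H_v|=1$. The function $H_v$ changes only along edges that meet this set, and by at most $2/\ell$. By (3) its variance is at most $2/5$. Hence $(\mathbb EH_v)^2\ge\frac9{10}-\frac25=\frac12$.

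For an edge $vw$ we have $f_v(z)=\xi_{vw}f_w(z)$ whenever $z$ is within distance $r$ of both ends. So $|\mathbb EH_v-\xi_{vw}\mathbb EH_w|\le1/5$. The signs $g_v=\operatorname{sign}\mathbb EH_v$ therefore satisfy $\xi_{vw}=g_vg_w$. □

**Lemma 3.** *In normal form, suppose $\varepsilon\le\sqrt\lambda/200$. Let $q$ be a stationary point of $\Phi(q)=\sum_EF(\langle q_i,u_{ij}q_j\rangle)$ over unit quaternions, with all $\operatorname{Re}q_i\ge1/\sqrt2$. Put $z_{ij}=\langle q_i,u_{ij}q_j\rangle$ and $w_{ij}=-F'(z_{ij})$. Then for all $x\in\mathbb H^n$,*
$$Q(x):=\sum_{ij\in E}w_{ij}\big(z_{ij}|x_i|^2+z_{ij}|x_j|^2-2\langle x_i,u_{ij}x_j\rangle\big)\ge\frac\lambda{10}\min_{h\in\mathbb H}\sum_i|x_i-q_ih|^2 .$$

*Proof.* Stationarity says that
$$\sum_{j\sim i}w_{ij}u_{ij}q_j=\Big(\sum_{j\sim i}w_{ij}z_{ij}\Big)q_i.\tag{13}$$
So every vector $(q_ih)_i$ lies in the kernel of the symmetric matrix of $Q$.

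Put $b_i=\operatorname{Re}q_i-\frac12\in[\frac15,\frac12]$ and $y_i=x_i/b_i$. The quaternion $\mathbb E(q/b)$ has positive real part, so it is invertible. After subtracting some $qh$ from $x$, we may therefore assume $\mathbb Ey=0$.

Let $\eta_{ij}=\operatorname{Re}((u_{ij}-1)q_j)$ and $r_{ij}=|q_i-u_{ij}q_j|$, so that $1-z_{ij}=r_{ij}^2/2$. The real part of (13) reads
$$b_i\sum_{j\sim i}w_{ij}z_{ij}=\sum_{j\sim i}w_{ij}\big(b_j+\eta_{ij}+\tfrac14r_{ij}^2\big).$$
Multiply by $\nu_i=b_i|y_i|^2$ and substitute into $Q$. This gives
$$Q(x)=\sum_{ij\in E}w_{ij}\Big[b_ib_j|y_i-u_{ij}y_j|^2+\tfrac14r_{ij}^2(\nu_i+\nu_j)+\eta_{ij}\nu_i+\eta_{ji}\nu_j\Big].$$

Fix an edge, and write $r=r_{ij}$, $v=|y_i-y_j|$ and $Y^2=|y_i|^2+|y_j|^2$. We have
$$|\eta_{ij}|\le\frac\varepsilon2,\qquad|\eta_{ij}+\eta_{ji}|=\big|\operatorname{Re}\big((u_{ij}-1)(q_j-\bar u_{ij}q_i)\big)\big|\le\frac{\varepsilon r}2,$$
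$$|\nu_i-\nu_j|\le\Big(r+\frac\varepsilon2\Big)Y^2+vY,\qquad|y_i-u_{ij}y_j|^2\ge\frac{v^2}2-\frac{\varepsilon^2Y^2}4 .$$
Since $\eta_{ij}\nu_i+\eta_{ji}\nu_j=\eta_{ij}(\nu_i-\nu_j)+(\eta_{ij}+\eta_{ji})\nu_j$, the bracket is at least
$$\frac{v^2}{50}+\frac{r^2Y^2}{20}-\varepsilon rY^2-\varepsilon vY-2\varepsilon^2Y^2\ge\frac{v^2}{100}-32\varepsilon^2Y^2 .$$
By (2) and (3),
$$Q(x)\ge\Big(\frac{2\lambda}{25}-128\pi\varepsilon^2\Big)\sum_id_i|y_i|^2\ge\frac\lambda{25}\sum_id_i|y_i|^2.$$
The lemma follows because $|y_i|\ge2|x_i|$. □

We now prove the theorem. Set $\gamma=\delta/2$. For large $K_\delta$, condition (6) implies $\varepsilon\le\min(\gamma,\sqrt\lambda/200)$. Increasing $\lambda$ preserves (6), and a connected graph has gap at least $1/(2mn)$, so we may assume $\lambda\ge1/(2mn)$.

**The Signs Are Coherent.** Minimum cycle bases are minimum weight bases of a matroid, so they also minimize the length of the longest cycle. By Lemma 2 and (6), for large $K_\delta$ every basis cycle has length less than $\pi/\varepsilon$.

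The product of coherent lifts around such a cycle is conjugate to a product of fewer than $\pi/\varepsilon$ quaternions, each within angle $\varepsilon/2$ of $1$. Its real part is therefore positive. So the solver's lifts differ from coherent ones by signs $\xi_{ij}$ with product $1$ around every basis cycle. Such signs have the form $g_ig_j$, and can be absorbed into the lifts of the witness.

Thus the solver's lifts are coherent. Passing to normal form is a blockwise orthogonal change of variables in (5), so we may analyze the solver in that form.

**The Program Is Exact.** Take $\rho=(1-\gamma)\pi/2$ in Theorem 1. Since $(1-\gamma)^2\ge1-\delta$, the bound there is at most $C_\gamma e^{-K_\delta}/m<1/2m$. Hence every global minimizer has, in some gauge, lifts with $\angle(q_i,1)<(1-\gamma)\pi/4$ for all $i$.

For such lifts all $z_{ij}$ are positive, so $\phi^2=\Phi$ near $q$. Thus $q$ is stationary for $\Phi$, and Lemma 3 applies. Let $M\succeq0$ be the matrix of $Q$. By convexity of $F$, every feasible $X$ satisfies
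$$\Psi(X)-\Phi(q)\ge\sum_{ij\in E}w_{ij}\big(z_{ij}-z_{ij}(X)\big)=\tfrac12\operatorname{tr}(MX)\ge0.\tag{14}$$
So $qq^\top$ solves (5).

If $q'$ lifts another global minimizer in the same way, then $\Psi(q'q'^\top)=\Phi(q)$, and (14) gives $Q(q')=0$. By Lemma 3, $q'=qh$ for some $h$. This proves uniqueness up to gauge.

**Rounding and Running Time.** Let $X$ be feasible and within $\zeta'$ of optimal. Its trace is $n$, so its leading eigenvalue is at least $1/4$. By (14), a leading unit eigenvector $x$ has $Q(x)\le8\zeta'$. By Lemma 3, $x$ is within $(80\zeta'/\lambda)^{1/2}$ of some $qh$. Normalizing its blocks therefore gives the minimizer, up to gauge, with error $O(\sqrt{n\zeta'/\lambda})$ at each vertex.

The objective in (5) is convex, Lipschitz and efficiently computable. The feasible set is polynomially bounded and contains a ball of radius $1/4$ about $I/4$ in its affine hull. So the ellipsoid method [17] reaches accuracy $\zeta'$ in time polynomial in the input size and $\log(1/\zeta')$. □

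## Appendix C: Proof of Theorem 3

We use two published results.

- There is $\eta_0>0$ such that it is NP-hard to estimate the maximum cut of a cubic graph $H$ with $N$ edges to within $\eta_0N$ [18].
- For infinitely many $D$, and all large $n'$, one can construct in polynomial time a connected simple $D$-regular graph with between $n'$ and $O(n')$ vertices whose second-largest adjacency eigenvalue is at most $2\sqrt D$ [19].

Choose $\gamma\in(0,1)$ with $(1+\gamma)^4\le1+\delta$. Choose an integer $k\ge6/\gamma$, and put $b=\pi/k$. Choose integers $p>p'\ge1$ such that $s'=\frac12\ln(p/p')$ lies in $[s,(1+\gamma)s]$. Given $H$ with $N$ large, put $T=\lceil\ln N/(\gamma s')\rceil$. Constants in this appendix do not depend on $H$. Let $Z(\alpha)$ denote the rotation by $\alpha$ about a fixed axis.

**Levers.** A *lever* is a layered graph with layer sizes $n_0=1$, $n_1=p$ and $n_{t+1}=\lceil pn_t/p'\rceil$ for $1\le t<T$. Layer $0$ is its root and layer $T$ holds its leaves. Join each vertex of layer $t<T$ to $p$ vertices of layer $t+1$, using those vertices in cyclic order. Each vertex then has between $1$ and $p'$ neighbors in the preceding layer, and $n_t=\Theta(e^{2s't})$.

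Give the vertices of layer $t$ the weight $\varphi=e^{-s't}$. Every vertex $i$ in layers $1,\dots,T-1$ satisfies
$$\frac1{d_i}\sum_{j\sim i}\frac{\varphi_j}{\varphi_i}\le\frac{p'e^{s'}+pe^{-s'}}{p'+p}=\frac1{\cosh s'}\le1-\lambda.\tag{15}$$

Let $h$ equal $1$ at the root and $0$ on the leaves, and be harmonic elsewhere. Its energy $\kappa=\sum(h_i-h_j)^2$ is the effective conductance of the lever, and can be computed in polynomial time.

We have $1\le\kappa\le p$. The upper bound is the degree of the root. For the lower bound, consider the unit flow that splits equally among forward edges. It sends at most $(p'/p)^t$ through any vertex of layer $t$, so its energy is at most $1/(p-p')\le1$, and Thomson's principle applies.

By (15) and the maximum principle, $h\le\varphi$. So the unit current $(h_i-h_j)/\kappa$ delivers to each leaf $x$ an amount $0\le\omega_x\le Ce^{-s'T}$, with $\sum_x\omega_x=1$.

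A lever *with angle $\alpha$* carries the measurement $\widetilde R_{ij}=Z(\alpha/T)$ on each edge from a layer to the next. For any solution, put $f_x=d(R_x,Z(\alpha(1-t/T)))$ on layer $t$. By the triangle inequality, the residual of each edge is at least $|f_i-f_j|$. Pairing these differences with the unit current and using Cauchy–Schwarz, the cost of the lever is at least
$$\kappa\Big(f_{\rm root}-\sum_{x\text{ leaf}}\omega_xf_x\Big)^2\ge\kappa\,d(R_{\rm root},Z(\alpha))^2-C\Big(e^{-s'T}\sum_{x\text{ leaf}}d(R_x,I)^2\Big)^{1/2}.\tag{16}$$

Conversely, the cost $\kappa\,d(R_{\rm root},Z(\alpha))^2$ is attained with all leaves at $I$. Write $R_{\rm root}=Z(\alpha)\exp\Omega$ with $\Omega$ a shortest logarithm, and take $R_x=Z(\alpha(1-t/T))\exp(h_x\Omega)$. So a lever ties its root to the *anchor* $Z(\alpha)$, using only measurements close to $I$.

**Encoding a Cut.** Form the *core graph* by replacing each edge $uv$ of $H$ with a path $u,w,z,v$. It has at most $3N$ vertices, all of degree at most $3$. Assign the centers
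$$c_u=c_v=\pi/2,\qquad c_w=-\pi/2,\qquad c_z=\pi/2-2b.$$
Suppose that each core vertex takes one of the two values $Z(c_i+\sigma_ib)$ with $\sigma_i=\pm1$, and that a core edge costs $d(R_i,R_j)^2$.

The edge $uw$ costs $\pi^2$ if $\sigma_u=\sigma_w$ and $(\pi-2b)^2$ otherwise. The difference is at least $4b^2$. Each of the other two edges $ij$ has $|c_i-c_j|+2b\le\pi$, so it costs
$$(c_i-c_j)^2+2b(c_i-c_j)(\sigma_i-\sigma_j)+b^2(\sigma_i-\sigma_j)^2 .$$
Choose bounded numbers $\psi_i$ so that adding $\sum_i\psi_i\sigma_i$ cancels all the middle terms. After minimizing over $\sigma_w$ and $\sigma_z$, each path costs a constant, plus $4b^2$ if $\sigma_u=\sigma_v$. So the minimum over all signs is an explicit constant minus $4b^2\operatorname{maxcut}(H)$.

We enforce the two values with anchors. For a large integer $M$, give core vertex $i$ a total of $kM$ anchors: $(k-1)M$ at $Z(c_i)$ and $M$ at $Z(c_i+\pi+\tau_i)$, where
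$$\tau_i=\frac{\psi_i}{2\kappa(\pi-b)M}.$$
Let $U_i(R)$ be $\kappa$ times the sum of squared distances from $R$ to these anchors. For arbitrary rotations on the core, define
$$\mathcal A=\sum_{\text{core edges}}d(R_i,R_j)^2+\sum_iU_i(R_i).$$

The function $W_i(R)=(k-1)\,d(R,Z(c_i))^2+d(R,Z(c_i+\pi))^2$ has exactly two minimizers on $\mathrm{SO}(3)$, namely $Z(c_i\pm b)$. Indeed, the two distances sum to at least $\pi$, so the minimum $W_0$ requires them to be $b$ and $\pi-b$. Then $R$ lies on one of the two shortest geodesics from $Z(c_i)$ to $Z(c_i+\pi)$.

The difference $U_i-\kappa MW_i$ is bounded uniformly in $M$. It tends to $\psi_i\sigma$ as $M\to\infty$ and $R\to Z(c_i+\sigma b)$. Meanwhile $M(W_i-W_0)$ is nonnegative, and tends to infinity uniformly outside any neighborhood of the two minimizers. These limits are uniform in $i$ and in $\kappa\in[1,p]$.

Put $\zeta=\eta_0b^2/3$. We can therefore fix $M$, independently of $H$, so that $|\tau_i|\le b$ and
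$$U_i(R)-\kappa MW_0\ge\psi_i\sigma+6\pi\,d(R,Z(c_i+\sigma b))-\zeta$$
for all $R$, where $\sigma$ marks the nearer minimizer. We can also require the left side to be at most $\psi_i\sigma+\zeta$ at $R=Z(c_i+\sigma b)$.

The cost of the core edges is $6\pi$-Lipschitz in each vertex. Moving every vertex to its nearer minimizer thus shows that, for an explicit number $\mathcal A_0$,
$$\big|\min\mathcal A-\mathcal A_0+4b^2\operatorname{maxcut}(H)\big|\le\eta_0b^2N.\tag{17}$$

**The Instance.** For each anchor, attach a separate lever with the corresponding angle, rooted at its core vertex. Identify all leaves with distinct vertices of one $D$-regular graph from [19], which we call the *ground*. Core edges and ground edges carry the measurement $I$. The resulting graph $G$ is simple and connected, has bounded degrees, and has $m\le CNe^{2s'T}$ edges. This is polynomial in $N$.

*Noise.* Modulo $2\pi$, every anchor angle can be taken of size at most $\pi/2+3b\le(1+\gamma)\pi/2$, and we use these representatives. For large $N$ we have $\ln m\le2(1+\gamma)s'T$. So $R_i^*=I$ is a witness with noise at most
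$$\frac{(1+\gamma)\pi}{2T}\le(1+\gamma)^3\frac{\pi s}{\ln m}.$$

*Gap.* Let $x\in\mathbb R^V$ sum to zero over the ground. On core and lever edges use
$$2x_ix_j\le\frac{\varphi_j}{\varphi_i}x_i^2+\frac{\varphi_i}{\varphi_j}x_j^2.$$
Inequality (15) also holds at core vertices, since each has $kMp$ forward neighbors and at most $3\le kMp'$ others. Hence, for a large enough constant $D$,
$$\sum_{ij\in E}2x_ix_j\le(1-\lambda)\sum_{i\notin\text{ground}}d_ix_i^2+\big(2\sqrt D+p'e^{s'}\big)\sum_{i\in\text{ground}}x_i^2\le(1-\lambda)\sum_id_ix_i^2 .$$
This holds on a subspace of codimension one. By the Courant–Fischer theorem, the gap is at least $\lambda$.

*Cost.* Setting the ground to $I$ shows that $\min\phi^2\le\min\mathcal A\le CN$. For the reverse bound, take a global minimizer and apply (4) to the ground alone. In a suitable gauge,
$$\sum_{x\in\text{ground}}d(R_x,I)^2\le CN.$$
The error term in (16) is then at most $C(Ne^{-s'T})^{1/2}=o(1)$ for each of the $O(N)$ levers. Hence $\min\phi^2=\min\mathcal A-o(N)$.

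Finally, round each measurement to a rational unit quaternion about the same axis, with error at most $m^{-2}$. This changes all costs by $O(1/m)$ and keeps the noise below $(1+\delta)\varepsilon_c$.

Since $\min\phi^2\le CN$, there is a constant $\eta>0$ for which a $(1+\eta)$-approximation of $\min\phi^2$ has additive error at most $\eta_0b^2N$. By (17), for large $N$ it determines $\operatorname{maxcut}(H)$ to within $\eta_0N$. □
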